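# Connected Hole-Free Coverage with Freely Zooming Quadcopters: The Safe Set Is a Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the global structure of the set of deployments in which the fields of view (FOVs) of $n$ quadcopters robustly cover a connected region without holes. The FOVs are translated and freely scaled copies of one smooth, strictly convex shape, such as a disk. We prove that this safe set is diffeomorphic to $\mathbb R^{3n}$. Every safe deployment can therefore be stabilized from every other by a smooth centralized feedback that never creates a hole. If the FOVs must stay inside an open region, the safe set has the homotopy type of that region. We also give an asynchronous one-hop algorithm that gathers any safe team into a common FOV in at most $6(n-1)$ safe moves. The assumption of free scaling cannot be dropped: with circular FOVs, teams can be locked at zoom ratios arbitrarily close to one, and large teams can be locked at arbitrarily large ratios.

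## I. Introduction

Quadcopters with downward-facing cameras can merge their images into one view of a large area. This view is most useful when it is in one piece and encloses no unmonitored area. Funada et al. [1] treated the absence of such holes as a safety constraint and enforced it for trios of quadcopters with nonsmooth control barrier functions.

A safety constraint can also keep a team from its goal. Some FOVs must continue to overlap, or a hole opens between them. Others must stay apart, or they close a dent of the monitored region into a hole. These opposing requirements might trap the team, whichever controller is used. Even a connected safe set might force undesired equilibria, because the basin of an asymptotically stable equilibrium of a smooth system is diffeomorphic to a Euclidean space [2]. This is why navigation functions among obstacles have saddles [3].

This paper shows that neither obstruction occurs when the FOVs can be scaled freely, as in the model of [1].

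### A. Related Work

The guarantee in [1] concerns holes within trios of circular FOVs, between switches of the communication graph. It does not address which deployments remain reachable, and other FOV shapes are left for future work. Holes can be detected homologically [4], and a recent feedback aims to close existing holes among disks of fixed radius [5]. For connectivity alone, there are constraint-preserving rendezvous laws [6] and complete sets of local reconfiguration moves [7]. Local moves also join all connected hole-free configurations of a given number of particles on the triangular lattice [8].

Related configuration spaces include coverings of a fixed grid domain [9] and connected packings of non-overlapping disks [10]. In our setting the sets overlap and the covered region varies. To our knowledge, even path-connectedness of the safe set has not been established for disks.

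The closest geometric precedent is due to Gorbovickis [11]. To compare areas, he replaces a simply connected union of disks by its maximal disks and peels leaves from the tree of their centers. We borrow the idea of peeling a leaf. Here it must be performed by the $n$ given FOVs, and continuously in the deployment, although the tree itself varies discontinuously.

Our plan of finding an infinitesimal motion at each configuration and then integrating follows the solution of the carpenter's rule problem [12]. The locked teams are analogous to locked tree linkages [13]. Homothets of convex bodies replace disks in the packing theory of Schramm [14].

### B. Proposed Approach and Contributions

We show that, unless all FOVs coincide, some FOV has a connected uncovered part of its boundary. Translation and zoom give three degrees of freedom, enough to pull this part inward while pushing the rest of the boundary outward. The main difficulty is to combine these motions into a flow that approaches neither an unsafe deployment nor an FOV of size zero.

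The contributions are as follows. Items (a) and (b) assume a common smooth, strictly convex FOV shape and unrestricted scaling.

- **(a)** The safe set in an open region $\Omega$ is homotopy equivalent to $\Omega$. If $\Omega$ is connected and simply connected, the safe set is diffeomorphic to $\mathbb R^{3n}$ (Theorem 1), and each of its points is globally stabilizable (Corollary 1).
- **(b)** An asynchronous one-hop algorithm safely gathers the team in at most $6(n-1)$ moves (Theorem 2).
- **(c)** For circular FOVs and each $n\ge7$, there is an interval of finite zoom ratios for which the safe set has more than $n(n-2)!$ path components (Theorem 3).

## II. Preliminaries

Let $K\subset\mathbb R^2$ be a bounded open convex set containing the origin, whose boundary is $C^1$ and contains no segment. A *homothet* is a set $c+rK$ with $r>0$.

The gauge $\gamma(w)=\inf\{r>0: w\in rK\}$ is subadditive, and it is $C^1$ away from the origin. Its gradient is constant on rays and satisfies $\nabla\gamma(w)\cdot w=\gamma(w)$. The gradient maps $\partial K$ homeomorphically onto the boundary of the polar body $K^\circ$, which is strictly convex and has the origin in its interior.

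The area of a set is written $|\cdot|$, and the empty set counts as connected. We use five standard facts.

**(F1)** The boundaries of distinct homothets $F,G$ share at most two points [15]. If their outer normals agree at a common point $q$, the homothety taking $F$ to $G$ fixes $q$. The sets are then nested, and $q$ is their only common boundary point. Hence homothets that overlap and are not nested cross transversally at exactly two points. In every case $G\setminus\overline F$ is connected.

**(F2)** The homothets whose boundaries contain two given points $p\ne q$ form a continuous one-parameter family, the *pencil* through $p,q$. It is parametrized by the chords of $K$ parallel to $q-p$, and $r\to\infty$ at both ends. By (F1), as the parameter moves, one of the two boundary arcs from $p$ to $q$ strictly recedes and the other strictly advances.

**(F3)** Let $U$ be a bounded simply connected domain. Let $\alpha\subset U$ be an open arc whose closure is a Jordan arc with both ends on $\partial U$. Then $U\setminus\alpha$ has exactly two components, and $\alpha$ lies in the boundary of each [16, Sec. 2.4].

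**(F4)** For a locally Lipschitz function $E$, the Clarke derivative
$$E^\circ(y;v)=\limsup_{y'\to y,\ t\downarrow0}\frac{E(y'+tv)-E(y')}{t}$$
is convex in $v$ and upper semicontinuous in $y$ [17, Prop. 2.1.1]. Along a smooth path, $\frac{d}{dt}E(y)\le E^\circ(y;\dot y)$ almost everywhere.

**(F5)** (Brown–Stallings [18].) Suppose that every compact subset of a paracompact smooth manifold lies in an open set diffeomorphic to $\mathbb R^m$. Then the manifold is diffeomorphic to $\mathbb R^m$.

## III. Problem Statement

### A. Quadcopters and Environment

There are $n\ge2$ quadcopters. Quadcopter $i$ has horizontal position $c_i$, altitude $z_i>0$ and focal length $\lambda_i>0$, all with single-integrator dynamics. Its FOV is the open set
$$F_i=c_i+r_iK,\qquad r_i=z_i/\lambda_i.$$
For a disk $K$, this is the model of [1] with open FOVs.

We work with $x_i=(c_i,r_i)$, whose velocity can be assigned freely, and call $x=(x_1,\dots,x_n)$ a *deployment*. Any motion of $x$ can be flown at distinct constant altitudes, so equal FOVs do not imply a collision. Occlusion is not modeled.

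The monitored region is $U(x)=\bigcup_iF_i(x)$. Define
$$g_i(x,q)=r_i-\gamma(q-c_i),\qquad g=\max_i g_i,\qquad \nu_i(q)=\nabla\gamma(q-c_i).$$
Then $U=\{g>0\}$ and $\overline U=\{g\ge0\}$, and $\nu_i$ is an outer normal along $\partial F_i$. For a fixed ground point $q\neq c_i$,
$$\dot g_i(q)=\dot r_i+\nu_i(q)\cdot\dot c_i. \tag{1}$$
This rate is constant on rays from $c_i$.

The *exposed set* of Quadcopter $i$ is $A_i=\partial F_i\setminus U$. It depends only on the FOVs that overlap $F_i$. By (F1), it has finitely many components, and it has at most one point if $F_i$ is properly contained in another FOV.

### B. Deployments to Be Maintained

**Definition 1.** A *hole* is a bounded component of $\mathbb R^2\setminus U$. The *safe set* $\mathcal S$ is the interior of the set of deployments for which $U$ is connected and has no hole. For a nonempty open set $\Omega\subset\mathbb R^2$, let
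$$\mathcal S(\Omega)=\{x\in\mathcal S:\overline{U(x)}\subset\Omega\}.$$

Unlike the definition in [1], this one counts holes enclosed by any number of FOVs, and it requires connectedness. Taking the interior discards exactly those deployments that an arbitrarily small error can spoil. The set $\Delta$ of *gathered* deployments is defined by $x_1=\dots=x_n$.

**Definition 2.** A deployment is *regular* if, for each $q\in\partial U$, some vector $e$ satisfies $\nu_i(q)\cdot e>0$ for all $i$ with $q\in\partial F_i$.

**Lemma 1.**

(i) The regular deployments form an open set on which the homotopy type of $U$ is locally constant.

(ii) A deployment lies in $\mathcal S$ if and only if it is regular and $U$ is contractible. Thus $\Delta\subset\mathcal S$, and $\mathcal S$ is open and closed among regular deployments.

(iii) For each compact set $X$ of regular deployments there is $\eta\in(0,1)$ with the following property. For $x\in X$ and $p\in\partial U(x)$, there is a unit vector $e$ such that
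$$z\notin U(x),\ \ \|z-p\|\le2\eta,\ \ \|e'-e\|\le\eta,\ \ 0\le t\le\eta\quad\Longrightarrow\quad z+te'\notin U(x). \tag{2}$$
In particular, $U(x)$ is the interior of its closure.

*Proof.* See Appendix A. ∎

## IV. Global Structure of the Safe Set

This section first identifies a class of motions that cannot create a hole. It then finds a descent direction at every safe deployment that is not gathered. Finally, it assembles these directions into a flow.

### A. Retreats

**Definition 3.** A deployment $y$ is a *retreat* of $x$, written $y\preceq x$, if
$$U(y)\subset U(x)\qquad\text{and}\qquad F_i(x)\cap U(y)\subset F_i(y)\ \text{ for all }i.$$

In a retreat, the team acquires no new ground. A quadcopter gives up a point only if the whole team does.

**Lemma 2.** Let $x$ be regular.

(i) Every retreat of $x$ is regular.

(ii) If $x^k\to x$, $y^k\to y$ and $y^k\preceq x^k$, then $y\preceq x$.

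*Proof.* Write $F_i,U$ for the sets of $x$, and $G_i,V$ for those of $y$.

(i) Let $q\in\partial V$. Suppose first that $q\in F_j$ for some $j$. Then $V\cap F_j=G_j\cap F_j$, so $q\in\partial G_j$. Every $G_i$ with $q\in\partial G_i$ lies inside $G_j$ near $q$, and so has the same normal there. This gives regularity at $q$. With (F1), it also gives
$$q\in\partial V\cap\partial G_i\cap F_j\quad\Longrightarrow\quad G_i\subset G_j,\ \text{ and } V=G_j\text{ near }q. \tag{3}$$

Otherwise $q\in\partial U$, and the cone at $q$ given by (2) misses $V$. Each $G_i$ with $q\in\partial G_i$ then has $\nu_i(q)\cdot e'\ge0$ for all $e'$ near $e$. Hence $\nu_i(q)\cdot e>0$.

(ii) Passing to the limit gives $V\subset\overline U$ and $F_i\cap V\subset\overline{G_i}$. Take interiors and use Lemma 1(iii). ∎

The next lemma will keep the FOVs from collapsing. Quadcopter 1 is held fixed as an anchor.

**Lemma 3.** Let $X\subset\mathcal S$ be compact. There is $\delta>0$, smaller than every $r_i$ occurring in $X$, with the following property. If $x\in X$, $y\in\mathcal S$, $y\preceq x$ and $y_1=x_1$, then $y$ satisfies
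$$r_i\le\delta\quad\Longrightarrow\quad 0\notin\operatorname{conv}\nu_i(A)\ \text{ for every connected }A\subset A_i. \tag{4}$$

*Proof.* See Appendix B. ∎

### B. A Descent Direction

The absence of holes enters through the following lemma.

**Lemma 4.** If $x\in\mathcal S\setminus\Delta$, some FOV different from $F_1$ has a connected exposed set.

*Proof.* Suppose not. Then, for each FOV $F\ne F_1$, the set $\partial F\cap U$ consists of at least two open arcs, which we call its covered arcs. By (F3), each covered arc $\alpha$ splits $U$ in two. The part not containing $F$ is the *cap* $C(F,\alpha)$.

Let $\alpha\neq\alpha'$ be covered arcs of $F$. The connected set $F\cup\alpha$ misses $\alpha'$, so it misses $C(F,\alpha')$. The connected set $F\cup\alpha'\cup C(F,\alpha')$ therefore misses $\alpha$, so it misses $C(F,\alpha)$. Thus the caps of $F$ are pairwise disjoint and miss $\overline F$.

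If an FOV $G$ meets a cap of $F$, the connected set $G\setminus\overline F$ lies in that cap. In particular, $F_1$ meets at most one cap of $F$. So some caps miss $F_1$. Among these finitely many caps, choose $C=C(F,\alpha)$ minimal under inclusion.

Let $G$ be an FOV containing a point of $\alpha$. It meets both $F$ and $C$, so $G\ne F_1$ and $G\setminus\overline F\subset C$. Also $F\not\subset G$, since $F$ has at least two exposed points. Hence $F$ and $G$ cross.

The set $\partial G\cap\overline F$ is the closure of an open arc lying in $F$, so it meets only one covered arc of $G$. Let $\beta$ be another covered arc of $G$. It misses $\overline F$ and lies in the closure of $G\setminus\overline F$, so $\beta\subset C$.

Now $U\setminus C$ is connected, misses $\beta$, and meets $G$. It therefore misses $C(G,\beta)$. This gives $C(G,\beta)\subset C\setminus G\subsetneq C$, contradicting minimality. ∎

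We measure progress by the area that the team sees but its individual members miss:
$$E(x)=\sum_i|U\setminus F_i|=n|U|-\sum_i|F_i|.$$
This function is locally Lipschitz and nonnegative, and it vanishes exactly on $\Delta$.

**Lemma 5.** For each $y\in\mathcal S\setminus\Delta$ there is a velocity $v$, with $v_1=0$, such that:

(i) for every $i$, $\dot g_i\le0$ on $A_i$ and $\dot g_i\ge0$ on $\partial F_i\setminus A_i$;

(ii) if $\dot r_i<0$, then $A_i$ is connected and $0\in\operatorname{conv}\nu_i(A_i)$;

(iii) $E^\circ(y;v)\le-\min_i r_i$.

*Proof.* Take $F=c+rK$ from Lemma 4, with exposed set $A$ and normal map $\nu$. Let $I=\{i:F_i=F\}$, and let $m$ be its size. Then $1\notin I$ and $1\le m\le n-1$.

Choose a nonzero affine function $a(w)=\dot r+w\cdot\dot c$ that is nonpositive on $\nu(A)$ and positive on the rest of $\partial K^\circ$. A constant serves if $A$ is empty or all of $\partial F$. If $A$ is a point, take a supporting line as the zero set. If $A$ is an arc, take the line through the ends of $\nu(A)$.

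Set $v_i=(\dot c,\dot r)$ for $i\in I$, and $v_i=0$ otherwise. Then (i) follows from (1). Item (ii) holds because $K^\circ\cap\{a\le0\}=\operatorname{conv}\nu(A)$ and $\dot r=a(0)$.

For (iii), use polar coordinates about $c$, with unit vectors $e_\theta$. The radial function of a homothet near $F$ is $C^1$ in its parameters, uniformly in $\theta$. At $F$, its value and its derivative along $(\dot c,\dot r)$ are
$$\varrho(\theta)=\frac r{\gamma(e_\theta)},\qquad s(\theta)=\frac{a(\nabla\gamma(e_\theta))}{\gamma(e_\theta)}.$$
Scale $a$ so that $\int_0^{2\pi}|s|\varrho\,d\theta=r$.

Compare $y'$ with $y'+tv$ as $y'\to y$ and $t\downarrow0$. The radial function of each $F_i$ with $i\in I$ changes by $t(s+o(1))$. So does their maximum, which is the radial function of their union. The union $W$ of the other FOVs does not change.

By (F1), for all but finitely many $\theta$, the point $c+\varrho(\theta)e_\theta$ lies on no $\partial F_j(y)$ with $j\notin I$. For $y'$ near $y$, a fixed neighborhood of this point misses $W$ if the point is exposed, and lies in $W$ otherwise. Identifying $A$ with its set of angles, dominated convergence gives
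$$E^\circ(y;v)=(n-m)\int_A s\varrho\,d\theta-m\int_{A^c}s\varrho\,d\theta\le-\int_0^{2\pi}|s|\varrho\,d\theta=-r.\qquad∎$$

### C. From Descent Directions to a Global Flow

The velocity of Lemma 5 is discontinuous in $y$, and smoothing it destroys the exact signs in (i). We allow errors of size $\epsilon$ and show that the resulting motions converge to retreats. The time needed does not depend on $\epsilon$, so the accumulated error tends to zero.

Write $\Delta(\Omega)=\Delta\cap\mathcal S(\Omega)$.

**Lemma 6.** Let $X\subset\mathcal S(\Omega)$ be compact, and let $N$ be an open neighborhood of $\Delta(\Omega)$. There is a smooth, compactly supported vector field on $\mathcal S(\Omega)$ that vanishes on $\Delta(\Omega)$ and whose flow satisfies $\varphi_T(X)\subset N$ for some $T>0$.

*Proof.* *Step 1: a compact region.* Take $\delta$ from Lemma 3 and set
$$R=\{y\in\mathcal S:\ \min_i r_i\ge\delta,\ \text{ and } y\preceq x,\ y_1=x_1\text{ for some }x\in X\}.$$
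This set is bounded, and it is closed by Lemmas 2 and 1(ii). Thus $R$ is compact, and $X\subset R\subset\mathcal S(\Omega)$.

Condition (4) holds on $R$, and it is an open condition. Indeed, suppose that $y^k\to y$ and each $y^k$ violates (4), with a common index $i$ and compact connected sets $A^k$. A Hausdorff limit of these sets is a connected subset of $A_i(y)$ that violates (4).

We can therefore choose a compact neighborhood $R'\subset\mathcal S(\Omega)$ of $R$ on which (4) holds and every $r_i>\delta/2$. Put $T=1+2\max_XE/\delta$.

*Step 2: the vector field.* For $\epsilon>0$, consider the following conditions on a velocity $v$ at a deployment $y$, for all $i$:

- **(A)** $\dot g_i(q)\le\epsilon$ for $q\in A_i$.
- **(B)** $\dot g_i(q)\ge-\epsilon$ for $q\in\partial F_i$ with $g(q)\ge\epsilon$.
- **(C)** $v_1=0$, and $\dot r_i\ge0$ whenever $r_i\le\delta$.
- **(D)** $E^\circ(y;v)\le-\delta/2$ if $E(y)\ge\epsilon$.

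At $y\in R'\setminus\Delta$, the velocity of Lemma 5 satisfies (C) by (4). It satisfies the inequalities in (A), (B) and (D) strictly. The hypotheses in all four conditions are closed, and $E^\circ$ is upper semicontinuous. Hence the same constant velocity satisfies (A)–(D) on a neighborhood of $y$, which we take disjoint from $\Delta$. Near a point of $\Delta$, the zero velocity satisfies them.

All four conditions are convex in $v$. A partition of unity therefore gives a smooth, compactly supported field $\xi_\epsilon$ on $\mathcal S(\Omega)$ that satisfies them on $R'$ and vanishes on $\Delta(\Omega)$.

*Step 3: confinement.* We claim that, for all small $\epsilon$, trajectories from $X$ stay in $R'$ up to time $T$. Otherwise there are $\epsilon_k\to0$ and trajectories $y^k:[0,t_k]\to R'$ of $\xi_{\epsilon_k}$ with
$$t_k\le T,\qquad y^k(0)\to x\in X,\qquad y^k(t_k)\to y\in\partial R'.$$
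By (C), every $r_i$ stays at least $\delta$, and $y_1=x_1$. We will show that $y\preceq x$. This puts $y$ in $R\subset\operatorname{int}R'$, a contradiction.

First we prove that, along any subsequence,
$$s_k\in[0,t_k],\quad y^k(s_k)\to y'\quad\Longrightarrow\quad U(y)\subset U(y'). \tag{5}$$
Suppose that $g(q)=g_i(q)\le0$ at some time, and let $z$ be the point where $[c_i,q]$ meets $\partial F_i$. Then $\gamma(q-z)=-g(q)$. Subadditivity gives $g_j(z)\le g_j(q)+\gamma(q-z)\le0$ for all $j$, so $z$ is exposed. By (1) and (A), $\dot g_i(q)=\dot g_i(z)\le\epsilon_k$.

Thus $g(q)$ grows at rate at most $\epsilon_k$ while it is nonpositive. In the limit, $g(y',q)<0$ implies $g(y,q)<0$. Hence $U(y)\subset\overline{U(y')}$, and (5) follows from Lemma 1(iii). Taking $s_k=0$ gives $U(y)\subset U(x)$.

Next let $q\in F_i(x)\cap U(y)$. By (5) and compactness of $R'$, there is $b>0$ such that $g(y^k(t),q)\ge2b$ for all large $k$ and all $t\le t_k$. Decrease $b$ so that $b<\delta$ and $b<g_i(x,q)$.

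Whenever $0\le g_i(q)\le b$, we have $q\neq c_i$. The ray from $c_i$ through $q$ then meets $\partial F_i$ at a point $z$ with $\gamma(z-q)\le b$, so $g(z)\ge b\ge\epsilon_k$. By (1) and (B), $\dot g_i(q)\ge-\epsilon_k$. Consequently $g_i(y^k(t_k),q)\ge b-\epsilon_kT$ for large $k$, and $q\in F_i(y)$. This proves $y\preceq x$ and the claim.

*Step 4: convergence.* By (D) and the choice of $T$, the set $\varphi_T(X)$ lies in $R'\cap\{E\le\epsilon\}$. These compact sets decrease to $R'\cap\Delta$ as $\epsilon\downarrow0$, so they lie in $N$ for small $\epsilon$. ∎

We can now state the main result.

**Theorem 1.** Let $K$ be as in Section II, let the scales $r_i>0$ be unrestricted, and let $\Omega\subset\mathbb R^2$ be nonempty and open.

(i) The map $x\mapsto c_1$ is a homotopy equivalence from $\mathcal S(\Omega)$ to $\Omega$.

(ii) If $\Omega$ is connected and simply connected, then $\mathcal S(\Omega)$ is diffeomorphic to $\mathbb R^{3n}$. The corresponding set of physical states $(c_i,z_i,\lambda_i)_{i}$ is diffeomorphic to $\mathbb R^{4n}$.

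*Proof.* Identify $\Delta(\Omega)$ with $B=\{(c,r):r>0,\ c+r\overline K\subset\Omega\}$. This open set has nonempty interval fibers over $\Omega$. Flowing from a smooth section along a complete positive multiple of $\partial/\partial r$ identifies $B$ with $\Omega\times\mathbb R$.

Since $\mathcal S(\Omega)$ is open, there is a smooth positive function $\mu$ on $B$ such that
$$N=\Big\{x:\ x_1\in B,\ \sum_{i\ge2}\|x_i-x_1\|^2<\mu(x_1)\Big\}\subset\mathcal S(\Omega).$$
The set $N$ is diffeomorphic to $\Omega\times\mathbb R^{3n-2}$, and it deformation retracts onto $\Delta(\Omega)$.

(i) Consider a map of a closed ball of any dimension into $\mathcal S(\Omega)$ that sends the boundary into $\Delta(\Omega)$. By Lemma 6, it can be deformed into $N$, and then into $\Delta(\Omega)$, with the boundary fixed. So the inclusion of $\Delta(\Omega)$ is a weak homotopy equivalence. By Whitehead's theorem it is a homotopy equivalence, and so is $c_1:\Delta(\Omega)\to\Omega$. This proves (i).

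(ii) Here $\Omega$ is diffeomorphic to $\mathbb R^2$, so $N$ is diffeomorphic to $\mathbb R^{3n}$. By Lemma 6, every compact subset of $\mathcal S(\Omega)$ lies in a diffeomorphic copy $\varphi_T^{-1}(N)$ of $N$. Apply (F5). The set of physical states is diffeomorphic to $\mathcal S(\Omega)\times(0,\infty)^n$, the second factor being the altitudes. ∎

**Corollary 1.** In the setting of Theorem 1(ii), there is a bounded feedback $\dot x=u(x,x^*)$, smooth in both arguments, with the following property. For every target $x^*\in\mathcal S(\Omega)$, the set $\mathcal S(\Omega)$ is forward invariant, and $x^*$ is asymptotically stable with basin $\mathcal S(\Omega)$.

*Proof.* Let $\Phi:\mathcal S(\Omega)\to\mathbb R^{3n}$ be a diffeomorphism. Put
$$w=D\Phi(x)^{-1}\big(\Phi(x^*)-\Phi(x)\big),\qquad u=\frac{w}{\sqrt{1+\|w\|^2}}.$$
Then $\|\Phi(x)-\Phi(x^*)\|^2$ is a strict Lyapunov function whose sublevel sets are compact in $\mathcal S(\Omega)$. ∎

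**Remark 1.** This feedback is centralized, and $\Phi$ is not explicit. The corollary does not say that a particular safety filter is free of deadlock. It shows that no deadlock is forced by the constraint itself.

## V. Distributed Gathering

Reachability also has a constructive proof that uses only local information. A *group* is a maximal set of quadcopters with the same FOV, and its members move together.

> **Algorithm 1** (for a group with FOV $F$ and exposed set $A$)
>
> **Grow.** If $A$ is empty, enlarge $F$ by dilation about its center. If $A$ is one point, enlarge $F$ by dilation about that point. Continue while the exposed set is unchanged.
>
> **Slide.** Suppose that $A$ is an arc with ends $p\ne q$, and that no FOV properly contained in $F$ has a boundary point on $A$. Move $F$ along the pencil through $p,q$ so that $A$ recedes. Continue while the exposed set is exactly the receding arc and no FOV properly contained in $F$ touches that arc.
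>
> **Merge.** Either move also ends when $F$ coincides with the FOV of another group. The groups then become one.
>
> In all other cases, wait.

Every test involves only FOVs that overlap $F$. Groups may move concurrently, each at its own constant rate along its one-parameter family. They may delay the start of a move for any finite time. For disks, a slide moves the center along the perpendicular bisector of $p$ and $q$.

**Theorem 2.** In the setting of Theorem 1, every execution of Algorithm 1 from $\mathcal S(\Omega)$ stays in $\mathcal S(\Omega)$. It reaches $\Delta$ in finite time, after at most $6(n-1)$ grow and slide moves in total. Each ground point enters and leaves each FOV at most once.

*Proof.* See Appendix C. ∎

For connected $\Omega$, this gives a safe path between any two safe deployments. Gather the first one, carry the common FOV to where the second one would gather, and reverse the gathering of the second. The path consists of at most $12(n-1)$ moves and one joint transfer. The reversed part must be computed from the target.

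## VI. Locked Teams under Limited Zoom

The motions above may shrink an FOV considerably to pass through a narrow part of $U$. We now show that limits on the scales change the answer. Let $K$ be the unit disk, and define
$$\mathcal S^\rho=\{x\in\mathcal S:1\le r_i\le\rho\text{ for all }i\},\qquad \rho_n=\frac1{\sin(\pi/(n-1))}-1.$$
The zoom ratio $\rho$ accounts for both altitude and focal length. Note that $\rho_7=1$ and $\rho_n\to\infty$.

**Theorem 3.** For every $n\ge7$ there is $\epsilon_n>0$ such that, for $\rho_n<\rho<\rho_n+\epsilon_n$, the set $\mathcal S^\rho$ has at least $n(n-2)!$ path components containing no gathered deployment.

*Proof.* Let $k=n-1$. Consider a hub disk of radius $\rho_n$, indexed $0$, surrounded by $k$ unit disks, the petals, indexed cyclically. Each petal is externally tangent to the hub and to its two neighbors. Let $O$ be the orbit of this deployment under rotations and translations. The labelings of the team give $n(n-2)!$ distinct such orbits.

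Let $Z$ be a closed neighborhood of $O$ of small fixed radius. It is compact modulo translations. Choose the radius so that:

- the sets $Z$ for different orbits are disjoint and miss $\Delta$;
- the angles $\theta_j=\angle c_jc_0c_{j+1}$ sum to $2\pi$ on $Z$;
- on $Z$, any point of external tangency between two disks is outside the closures of the others.

Consider the inequalities
$$\|c_j-c_0\|\le r_0+r_j,\qquad \|c_j-c_{j+1}\|\ge r_j+r_{j+1}\qquad(1\le j\le k). \tag{6}$$
Let $\Theta(d,d',s)$ be the angle opposite $s$ in a triangle with sides $d,d',s$. Near $(1+\rho_n,1+\rho_n,2)$, the cosine rule shows that $\Theta$ strictly decreases in $d$ and $d'$ and strictly increases in $s$. We take $Z$ small enough for this to apply.

If $x\in Z$ satisfies (6) and all radii lie in $[1,\rho_n]$, then
$$\theta_j\ge\Theta(\rho_n+r_j,\ \rho_n+r_{j+1},\ r_j+r_{j+1})=2\arcsin\sqrt{\frac{r_jr_{j+1}}{(\rho_n+r_j)(\rho_n+r_{j+1})}}\ge\frac{2\pi}k.$$
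The angles sum to $2\pi$, so equality holds throughout and $x\in O$. By compactness, for $\rho$ close to $\rho_n$, no point of $\partial Z$ satisfies (6) with all radii in $[1,\rho]$.

For such a $\rho>\rho_n$, give the hub radius $\rho$. Place unit petals at equal angles, at a common distance strictly between $1+\rho_n$ and $1+\rho$. The petals have disjoint closures, and each crosses the hub. This deployment is regular and its union is contractible, so it lies in $\mathcal S^\rho$. It satisfies (6) strictly, and it is interior to $Z$ when $\rho$ is close to $\rho_n$.

A path in $\mathcal S^\rho$ from this deployment cannot reach equality in (6) while in $Z$, because an exposed external tangency is not regular. The path therefore never reaches $\partial Z$. ∎

## VII. Conclusion

For freely scalable FOVs of a common smooth, strictly convex shape, keeping the monitored region connected and hole-free creates no topological obstruction to control. The safe set has the homotopy type of the permitted region. It is a Euclidean space when that region is connected and simply connected, and linearly many local moves gather any safe team. With limited zoom, the safe set can split into factorially many components.

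The proofs do not cover polygonal FOVs, although a rectangular image can be cropped to an admissible shape with arbitrarily small loss of area. It also remains open whether teams of identical fixed disks can lock, and whether the stabilizer of Corollary 1 can be made distributed.

## Appendix A: Proof of Lemma 1

(i) Let $x$ be regular. A partition of unity gives a smooth, compactly supported planar field $\zeta$ with $\nu_i(q)\cdot\zeta(q)>0$ for all $i$ and $q\in A_i$. By compactness, there is $\kappa>0$ such that, for all $y$ near $x$, the normals of $y$ satisfy $\nu_i(q)\cdot\zeta(q)\ge\kappa$ whenever $|g(x,q)|\le2\kappa$ and $g_i(y,q)=g(y,q)$.

We may also assume that $|g(y,\cdot)-g(x,\cdot)|<\kappa$. Then $\partial U(y)$ lies in the band $|g(x,\cdot)|\le2\kappa$, so $y$ is regular. In this band, both $g(x,\cdot)$ and $g(y,\cdot)$ increase at rate at least $\kappa$ along $-\zeta$. That flow deformation retracts $U(y)$ onto $\{g(x,\cdot)\ge\kappa\}$, which does not depend on $y$.

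(ii) A bounded planar domain has no hole exactly when it is simply connected, or equivalently contractible. By (i), it suffices to show that each $x\in\mathcal S$ is regular.

Suppose regularity fails at $q$. By Carathéodory's theorem, there is a minimal set $I$ of two or three indices with $q\in\partial F_i$ for $i\in I$ and $0\in\operatorname{conv}\{\nu_i(q):i\in I\}$. Shrink all other FOVs slightly. The deployment stays in $\mathcal S$, and their closures now miss $q$.

If $I$ has three elements, the three FOVs cover a punctured neighborhood of $q$. Then $\{q\}$ is a hole, a contradiction.

If $I=\{i,j\}$, the two FOVs touch from opposite sides of a line. A short segment $[z_-,z_+]$ of this line, centered at $q$, misses $U$ and has its ends outside $\overline U$. Join $c_i$ to $c_j$ in $U$, and close the path with the segments $[c_j,q]$ and $[q,c_i]$. This loop crosses $[z_-,z_+]$ once, so its winding numbers about $z_-$ and $z_+$ differ. After a slight increase of $r_i$, the union contains the loop but neither $z_-$ nor $z_+$. It is then not simply connected, although $\mathcal S$ is open, a contradiction.

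(iii) Given $x\in X$ and $p\in\partial U(x)$, take a unit vector $e$ from Definition 2. On a neighborhood of $(x,p)$, each $g_i$ is either negative or decreasing in all directions close to $e$. Moving in such a direction within that neighborhood cannot enter $U$. Compactness of $\{(x,p):x\in X,\ g(x,p)=0\}$ gives a uniform $\eta$. Finally, (2) places an open cone outside $U$ at every boundary point, so $U=\operatorname{int}\overline U$. ∎

## Appendix B: Proof of Lemma 3

Take $\eta$ from Lemma 1(iii), decreased so that $\operatorname{diam}F_1(x)>2\eta$ on $X$. Choose $\delta$ smaller than every $r_i$ in $X$, with $\operatorname{diam}(\delta K)\le\eta^2$.

Write $U=U(x)$ and $V=U(y)$. Let $G=c+rK$ be an FOV of $y$ with $r\le\delta$ and normal map $\nu$. It suffices to treat a component $A$ of its exposed set. If $A$ is a point, the claim is clear. If $A=\partial G$, connectedness gives $V=G$, which is too small to contain $F_1(x)$. So let $A$ be an arc with ends $p\ne q$.

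Neither end lies in $U$. If $p\in F_j(x)$, then (3) gives $G\subset F_j(y)$, and $V=F_j(y)$ near $p$. The inclusion is an equality because $G$ has at least two exposed points. A neighborhood of $p$ in $\partial G$ is then exposed, so $p$ is not an end of the component $A$. The same argument applies to $q$.

Take $e$ from (2) at $p$, and put $w=p+\eta e$. Since $\|p-q\|\le\eta^2$, the broken line $L=[p,w]\cup[w,q]$ misses $U$. As in the proof of Lemma 2, $\nu\cdot e>0$ at both $p$ and $q$. The part of $\partial G$ where $\nu\cdot e>0$ is an arc, so it contains either $A$ or the complementary arc $A'$. In the first case $0\notin\operatorname{conv}\nu(A)$, as required.

Suppose it contains $A'$. The ray $\{c-te:t\ge0\}$ meets $\partial G$ where $\nu\cdot e<0$, so it misses $A'$. It also misses $L$:

- For $t\le\eta$, the point $c-te$ lies in $U$, since otherwise (2) would give $c\notin U$.
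- For $t>\eta$, its inner product with $e$ is smaller than that of every point of $L$.

Thus the loop $A'\cup L$ has winding number $0$ about $c$, and $A\cup L$ has winding number $\pm1$. The latter loop misses the connected set $V$, which contains $c$. Hence $V$ lies in the convex hull of this loop, and so within distance $\eta$ of $p$. This contradicts $F_1(x)\subset V$. ∎

## Appendix C: Proof of Theorem 2

We use the following observation.

**(†)** In a regular deployment, let $A$ be an exposed arc of an FOV $F$, and let an FOV $G\ne F$ have a boundary point $z\in A$. Then either $G\subsetneq F$, or $z$ is an end of $A$ and the boundaries cross transversally at $z$.

Indeed, regularity excludes opposite normals. Equal normals force nesting, and $F\subsetneq G$ is impossible because $F$ has at least two exposed points. A transversal crossing at an inner point would cover part of $A$.

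*Safety.* If an unmonitored point lies on the boundary of a moving FOV, it is the center of dilation or it lies on the receding arc. In neither case does the move cover it. So $U$ never grows.

An FOV loses a point only through its receding arc. This arc is exposed during the slide and, by continuity, at its end. So the point leaves $U$ at the same moment. Therefore $x(t)\preceq x(s)$ for $t\ge s$. Lemmas 2(i) and 1(ii) keep the path in $\mathcal S(\Omega)$. A point that leaves an FOV is never monitored again, which proves the last assertion of the theorem.

*Moves are well defined.* We check that conditions for continuing that hold at some time also hold shortly afterwards. By (†), no other FOV touches the inner points of a receding arc. Hence an exposed point shared by the boundaries of distinct FOVs stays on all those boundaries: for each moving one, it is the center of dilation or an end of the receding arc.

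For a slide, all other boundaries through $p$ or $q$ are transversal, so the covered and exposed sides persist near these points. Away from $p$ and $q$, they persist by compactness.

For growth with no exposed point, compactness suffices. For growth about $p$, each side of $p$ on $\partial F$ is covered by an FOV $G$ with $p\in\partial G$. Either $G$ crosses $F$ transversally, which persists, or $G\supsetneq F$. In the latter case $G$ cannot be sliding. It is at rest or dilating about $p$, so it continues to contain $F$ properly for a short time.

Thus each move has positive duration and ends at the first failure of its condition. Its duration is finite, because the FOV stays inside the bounded set $U(x(0))$ while $r\to\infty$ along its family.

*Counting.* Groups never split, so at most $2n-2$ groups other than the whole team ever exist. The whole team has no available move. A growth that ends without a merge adds an exposed point, and exposed points of a resting group remain exposed. A slide leaves at least two exposed points. Hence each group grows at most twice.

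Each group also slides at most once. Suppose that a slide ends at $F$ without a merge. There are two cases.

1. Some $G\subsetneq F$ touches the receding arc at a point $z$. Then $z$ is the only exposed point of $G$, and its quadcopters can only dilate about $z$. They keep $F$ from sliding until they merge with it.

2. A point of the open advancing arc is exposed. This arc is a limit of covered arcs, so its exposed points lie on boundaries of other FOVs. There are finitely many by (F1), so the exposed set of $F$ is disconnected. Any further exposed point must be released through an inner point of the receding arc of some FOV $G$. By (†), either $F=G$ at that moment or $F\subsetneq G$. The latter is impossible because $F$ has at least two exposed points. So $F$ waits until it merges.

There are therefore at most $3(2n-2)$ moves.

*Progress.* Let $x\in\mathcal S\setminus\Delta$. If some FOV has at most one exposed point, it can grow. Otherwise no FOV is properly contained in another. Lemma 4 then gives an FOV $F$ with a connected exposed set. This set is not all of $\partial F$, since that would give $U=F$ and force a proper containment. It is therefore an arc, and $F$ can slide. So the execution can stop only in $\Delta$. ∎
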